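\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Rs}{\mathcal R^\star}
\newcommand{\sgd}{\mathrm{sgd}}
\newcommand{\nwt}{\mathrm{newton}}
\newcommand{\Orth}{\operatorname{Orth}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{\textup{\textsf{(#1)}}}

\title{The Best Optimizer Can Depend Arbitrarily on Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ranking of two optimizers can change with batch size even when both are optimally tuned.
Dang, Wen, and Malladi proved this for SGD and Newton's method on a noisy quadratic, obtaining one reversal with a certified small-batch gap of about $2.7\%$.
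In the same model, we show that: (1) every pattern of winners over any finite set of batch sizes occurs, and (2) every win in the pattern can be by a factor exponential in the sample budget.
Both statements hold whether or not momentum is tuned, and without momentum the exponential order is optimal.
Every pattern also occurs between SGD and each of Adam, Lion, and Muon, with arbitrarily large ratios of excess risk, even when these methods use arbitrary bounded schedules.
Finally, we determine which forms of tuning permit this behavior for SGD and Newton's method.
Tuning a constant momentum or a full learning-rate schedule leaves every pattern possible, whereas scheduling both together leaves at most one reversal along a doubling sequence of batch sizes.
\end{abstract}

\section{Introduction}

At a fixed sample budget, a larger batch gives less noisy gradients and fewer updates.
Optimizers respond differently to this exchange, and experiments find that their ranking can change even after retuning \citep{zhang2026,dang2026}.
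\citet[Theorem~5.1]{dang2026} proved that such a \emph{crossover} can survive optimal tuning of the learning rate and momentum.
For each large budget $T$, they construct a two-dimensional noisy quadratic model (NQM) where SGD beats Newton's method at batch size $1$ and loses at batch size $T$.

If rankings reversed only once, testing the two ends of a range of batch sizes would reveal whether a crossover lies inside it.
Their theorem leaves open what happens between the ends:

\begin{center}\itshape
\textbf{Q1:} Which patterns of winners across batch sizes can survive optimal tuning?
\end{center}

We show that all of them can.
For every budget and every prescribed set of batch sizes, there is an NQM on which tuned SGD beats tuned Newton exactly on that set (Theorem~\ref{thm:gaps}).
One model serves for constant learning rates, tuned momentum, and arbitrary learning-rate schedules.
If the learning rate and momentum are scheduled jointly, the possible patterns along a doubling sequence are exactly the thresholds (Theorem~\ref{thm:joint}).

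The size of a reversal also matters.
The proof of \citet{dang2026} certifies a limiting risk ratio of $2/(1+7e^{-2})\approx1.027$ at the small batch, and its large-batch run consists of one update.
This raises a second question:

\begin{center}\itshape
\textbf{Q2:} How large can repeated reversals be, and do they occur for adaptive optimizers?
\end{center}

Our main result realizes every pattern with a risk ratio exponential in the number of updates (Theorem~\ref{thm:main}).
Without momentum, this order cannot be improved (Proposition~\ref{prop:sharp}).
We then replace Newton's method by Adam, Lion, or Muon and again obtain every pattern (Theorem~\ref{thm:adaptive}).
Table~\ref{tab:results} summarizes the results.

Thus, even on quadratics, a large win at two batch sizes does not determine the winner between them.
Our models are designed for this purpose, and we do not claim that such patterns are typical of neural networks.

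\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Opponent of SGD & Tuning of SGD & Pattern & Gap\\
\midrule
\citet{dang2026} & Newton & \pr C, \pr M & one reversal & factors $1.027$ and $4$\\
Theorem~\ref{thm:main} & Newton & \pr C or \pr M & any & factor $e^{\Omega(n)}$\\
Theorem~\ref{thm:adaptive} & Adam, Lion, Muon & \pr C or \pr M & any & any factor in excess risk\\
Theorem~\ref{thm:gaps} & any $H^{-q}$, $0<q\le1$ & \pr C, \pr M, \pr L & any & any additive gaps\\
Theorem~\ref{thm:joint} & Newton & all four & any threshold & any factor\\
\bottomrule
\end{tabular}
\caption{\textbf{Crossovers under optimal tuning.}
Here $n$ is the number of updates at the largest batch compared, and the protocols are those of Definition~\ref{def:protocols}.}
\label{tab:results}
\end{table}

\section{Preliminaries}

\subsection{Noisy Quadratic Model}

We use the model of \citet{zhang2019} with the initialization of \citet{dang2026}.
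Appendix~\ref{app:related} discusses further related work.

\begin{definition}[Noisy quadratic model]
An NQM has curvatures $h_i>0$ and noise variances $c_i\ge0$ for $i=1,\dots,d$.
Its loss and its gradient estimate at batch size $B$ are
\[
L(\theta)=\frac12\sum_i h_i\theta_i^2,
\qquad
\widehat g_i(\theta)=h_i\theta_i+\sqrt{c_i/B}\,z_i .
\]
The initialization $\theta_0\sim\mathcal N(0,I_d)$ and all draws $z_i\sim\mathcal N(0,1)$ are independent.
We write $H=\operatorname{diag}(h_i)$.
\end{definition}

Batch sizes are divisors of the sample budget $T$, and a run makes $S=T/B$ updates.
Its \emph{risk} is $\E L(\theta_S)$.
We write $\delta_i=Th_i^2/c_i\in(0,\infty]$ for the budget times the curvature-to-noise ratio.
No optimizer considered here has risk below $\frac12\sum_i h_i/(1+\delta_i)$ (Lemma~\ref{lem:floor}).
The \emph{excess risk} is the risk minus this floor, which does not depend on $B$.

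\subsection{Tuning Protocols}

\begin{definition}[Preconditioned momentum SGD]
\label{def:protocols}
For $q\in[0,1]$, learning rates $\eta_t\ge0$, and momentum coefficients $\mu_t\in[0,1]$, set $m_0=0$ and
\[
m_t=\mu_tm_{t-1}+H^{-q}\,\widehat g(\theta_{t-1}),
\qquad
\theta_t=\theta_{t-1}-\eta_tm_t .
\]
SGD is $q=0$, and Newton's method is $q=1$.
We consider four protocols:
\begin{itemize}[itemsep=0pt]
\item[\pr C] a constant learning rate without momentum;
\item[\pr M] a constant learning rate and a constant momentum;
\item[\pr L] any deterministic learning-rate schedule without momentum;
\item[\pr J] any deterministic joint schedule of learning rate and momentum.
\end{itemize}
\end{definition}

The \emph{tuned risk} $\Rs(B)$ is the infimum of the risk over the protocol, taken separately at each batch size.
By continuity, including the endpoints $\eta=0$ and $\mu=1$ does not change it.
Protocols \pr C and \pr M are therefore those of \citet{dang2026}.

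An optimizer \emph{wins by a factor $K$} if $K$ times its tuned risk is less than its opponent's.
A set of positive integers is \emph{$\kappa$-separated} if consecutive elements have ratio at least $\kappa$.

\section{Every Pattern of Winners Occurs with Exponential Gaps}
\label{sec:main}

\textbf{A sharp direction can penalize a single batch size.}
Run SGD with the linearly scaled learning rate $\eta=U/S$.
A noiseless coordinate of curvature $h$ is multiplied by $(1-Uh/S)^S$.
With many updates the coordinate is stable, and with few updates it has little time to grow.
Its growth is largest in between, at $S\approx Uh/4.59$.

We give this coordinate a share of the initial loss so small that only the peak matters, and call it a \emph{gate}.
A gate forces a smaller learning rate at one chosen batch size, which slows progress on the rest of the problem.
Newton's method is insensitive to the curvature of the gates.
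A flat noisy direction then places its risk between the two levels reached by SGD.

\begin{theorem}[Arbitrary patterns with exponential gaps]
\label{thm:main}
For every $\kappa>1$ there are $c_\kappa,n_0>0$ with the following property.
Fix protocol \pr C or \pr M.
Let $\mathcal B$ be a $\kappa$-separated set of divisors of $T$ with $n:=T/\max\mathcal B\ge n_0$, and let $\mathcal W\subseteq\mathcal B$ be arbitrary.
Then there is an NQM on which
\begin{align*}
\Rs_\nwt(B)&>e^{c_\kappa n}\,\Rs_\sgd(B) &&\text{for all }B\in\mathcal W,\\
\Rs_\sgd(B)&>e^{c_\kappa n}\,\Rs_\nwt(B) &&\text{for all }B\in\mathcal B\setminus\mathcal W.
\end{align*}
Its dimension is $e^{O_\kappa(T)}$.
If $\theta_0$ may have any positive diagonal covariance, dimension $|\mathcal B\setminus\mathcal W|+2$ suffices.
\end{theorem}

Every finite set is $\kappa$-separated for some $\kappa>1$, so for any fixed $\mathcal B$ the factor is $e^{\Omega(T)}$.
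The constants do not depend on the number of reversals.
For example, the winner can alternate at every doubling of the batch size, until only $n_0$ updates remain.

Under \pr M, the lower bound for SGD covers every momentum coefficient.
The winning runs use momentum close to $1$ and a precisely tuned learning rate.

\textbf{The exponential order and the large dimension are both necessary.}
Without momentum, a pattern on three batch sizes already shows this.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Use protocol \pr C on a $d$-dimensional NQM, and let $n=T/(4B)$ be an integer.
Suppose that SGD wins by a factor $K$ at $B$ and $4B$, and that Newton wins by a factor $K$ at $2B$.
Then $K\le\sqrt{15n}\,5^{4n}$ and $d\ge K^2/(4n)$.
\end{proposition}

Appendix~\ref{app:main} proves both results.
We do not know the largest possible factor under \pr M.

\section{Every Pattern Also Occurs Against Adam, Lion, and Muon}
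\label{sec:adaptive}

\textbf{Setting.}
Partition the coordinates into blocks of a fixed shape $r_1\times r_2$.
For a matrix with compact singular value decomposition $X=U_1\Sigma U_2^\top$, let $\Orth(X)=U_1U_2^\top$, with $\Orth(0)=0$.
On $1\times1$ blocks this is the sign.

\begin{definition}[Normalized optimizers]
A \emph{normalized optimizer} updates each block by $\theta_t=\theta_{t-1}-\eta_t\Psi_t$, with deterministic $\eta_t\in[0,\eta_{\max}]$.
Writing $G_j$ for the block's $j$th gradient estimate, it uses one of the two rules
\[
\Psi_t=\Orth\Bigl(\sum_{j\le t}\omega_{tj}G_j\Bigr)
\quad\text{(polar type)},
\qquad
\Psi_t=\frac{\sum_{j\le t}\omega_{tj}G_j}{\bigl(\sum_{j\le t}\nu_{tj}G_j^2\bigr)^{1/2}}
\quad\text{(Adam type, $1\times1$ blocks)}.
\]
Here $\omega_{t\cdot}$ and $\nu_{t\cdot}$ are deterministic probability vectors, and $\Psi_t=0$ if the denominator vanishes.
A \emph{normalized family} is any set of such optimizers that contains the rule $\Psi_t=\Orth(G_t)$ with every constant learning rate in $[0,1]$.
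\end{definition}

Examples are bias-corrected Adam without its stabilizer \citep{kingma2015}, SignSGD with momentum, Lion \citep{chen2023}, and Muon with exact orthogonalization \citep{jordan2024}.
None uses weight decay here.
Each may be tuned over constant hyperparameters or over arbitrary schedules.

\textbf{Normalization moves uninformative directions too.}
A normalized optimizer performs a random walk on a block whose gradients are almost pure noise, however flat that block is.
We show that any hyperparameters that keep this walk small also prevent progress on a moderately noisy block.
The tuned excess risk then lies between two constants at every batch size.
Gates can place SGD on either side of this interval.

\begin{theorem}[Arbitrary patterns against normalized optimizers]
\label{thm:adaptive}
Fix $\kappa>1$, $K\ge1$, a block shape, and protocol \pr C or \pr M for SGD.
There is $n_1$ with the following property.
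Let $\mathcal B$ be a $\kappa$-separated set of divisors of $T$ with $T/\max\mathcal B\ge n_1$, let $\mathcal W\subseteq\mathcal B$, and let $1\le\eta_{\max}<\infty$.
Then there is one NQM on which, for every normalized family,
\begin{itemize}[itemsep=0pt]
\item SGD wins by a factor $K$ in excess risk at every $B\in\mathcal W$;
\item the family wins by a factor $K$ in excess risk at every $B\in\mathcal B\setminus\mathcal W$.
\end{itemize}
If some blocks may be initialized at their optimum, the same factors can be obtained for the risks themselves.
\end{theorem}

In particular, under the standard initialization, SGD has the lower tuned risk exactly on $\mathcal W$.
Appendix~\ref{app:adaptive} gives the proof, which treats the exact discrete nonlinear dynamics.
It does not cover Shampoo or SOAP on matrix blocks.

\section{The Tuning Protocol Determines Which Patterns Are Possible}
\label{sec:protocols}

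\subsection{Momentum Tuning and Learning-Rate Schedules Leave Every Pattern Possible}

Gates use unstable directions and need many updates.
A second construction needs neither, although its gaps may be small relative to the total risk.
One noise-dominated coordinate pins each optimizer to a linearly scaled constant learning rate with no momentum.
Stable coordinates then shape the risk as a function of batch size.

\begin{theorem}[Every gap curve]
\label{thm:gaps}
Let $T\ge1$, $0\le q<q'\le1$, and $\eps>0$, and let $\Delta$ be any real function on the divisors of $T$.
There is one NQM on which the preconditioners $H^{-q}$ and $H^{-q'}$ satisfy
\[
\bigl|\Rs_q(B)-\Rs_{q'}(B)-\Delta(B)\bigr|<\eps
\qquad\text{for every }B\mid T,
\]
whichever of \pr C, \pr M, and \pr L is used for each of them.
\end{theorem}

Taking $(q,q')=(0,1)$, $\eps=1$, and $\Delta=\pm1$ answers Q1 for every budget, including the endpoints $B=1$ and $B=T$.

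\subsection{Joint Schedules Leave One Reversal, of Any Size}

Joint schedules can accumulate gradients, so a small batch can imitate a larger one.
This restricts the pattern but not the gap.

\begin{theorem}[Threshold patterns]
\label{thm:joint}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item Under \pr J, if SGD beats Newton at a batch size, it does so at every divisor of that batch size.
\item For all integers $0\le n\le T$ and all $K\ge1$, there is an NQM of dimension $n+2$ on which SGD wins by a factor $K$ whenever $T/B>n$, and Newton wins by a factor $K$ whenever $T/B\le n$.
Each optimizer may use any of the four protocols.
\item Under \pr M, there is no two-dimensional NQM on which SGD wins by a factor $25$ at $B=1$ and Newton wins by a factor $4$ at $B=T$.
\end{enumerate}
\end{theorem}

\textbf{Comparison with \citet{dang2026}.}
Part (b) with $n=1$ gives their reversal for every $T\ge2$ and with any factor, even if only the loser may use schedules.
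It uses three dimensions, and part (c) shows that their two do not suffice.
Appendix~\ref{app:protocols} proves both theorems of this section.

\appendix
\section*{Appendix}

\textbf{Appendix roadmap.}
\begin{itemize}[itemsep=1pt]
\item Appendix~\ref{app:related} compares our results with earlier work.
\item Appendix~\ref{app:risks} introduces weighted models and the basic risk estimates.
\item Appendix~\ref{app:main} constructs the gates and proves the results of Section~\ref{sec:main}.
\item Appendix~\ref{app:adaptive} bounds the risk of normalized optimizers and proves Theorem~\ref{thm:adaptive}.
\item Appendix~\ref{app:protocols} proves the results of Section~\ref{sec:protocols}.
\end{itemize}

\section{Related Work}
\label{app:related}

\textbf{Optimizer crossovers.}
The closest result is Theorem~5.1 of \citet{dang2026}.
We reuse two of their ideas: a flat noisy direction that penalizes Newton's method, and a Cauchy--Schwarz bound on Newton's noise response (Lemma~\ref{lem:linear}).
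\citet{zhang2026} observe a shift from SGD to Adam as the batch grows, and model it by comparing convergence upper bounds.
We compare the tuned risks themselves.
We know of no earlier result that prescribes repeated reversals across batch sizes.

\textbf{Noisy quadratics and critical batch size.}
\citet{zhang2019} use the NQM and the preconditioners $H^{-q}$ to study how momentum and preconditioning affect useful batch sizes.
In an SDE model of power-law regression, \citet{wang2026} find regimes where SignSGD has a better data-scaling rate or a larger critical batch size than SGD.
\citet{paquette2026} identify spectral regimes that favor Muon or SignSGD.
These works describe structured families of problems, while we ask what the model allows in general.

\textbf{Instance-wise comparisons and prescribed curves.}
\citet{wu2025} show that gradient descent and SGD can each be polynomially better than the other, on different regression problems.
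Here the problem and the budget stay fixed, and only the batch size changes.
The form of our results follows \citet{greenbaum1996}, who realize any nonincreasing convergence curve for GMRES, and \citet{chen2021}, who prescribe the peaks of a generalization curve.
Our constructions must also withstand retuning at every point of the curve.

\section{Finite-Budget Risks}
\label{app:risks}

\subsection{Weighted models}

Every optimizer above acts on each coordinate or block separately.
A \emph{component} $(a_i,h_i,\delta_i)$ consists of a weight $a_i>0$ and a coordinate with curvature $h_i$, noise variance $Th_i^2/\delta_i$, and standard normal initialization.
In Appendix~\ref{app:adaptive}, it is a block of such coordinates.
Let $e_i$ be its final mean squared entry.

A \emph{weighted model} is a finite list of components, and its risk is $\sum_ia_ie_i$.
An NQM is the case $a_i=h_i/2$.
We write
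\[
v_i=\frac{a_i}{\delta_i},\qquad A=\sum_ia_i,\qquad V=\sum_iv_i,\qquad \tau=\frac{AV}{A+V}.
\]

\begin{lemma}[Risk floor]
\label{lem:floor}
Every optimizer above satisfies $e_i\ge1/(1+\delta_i)$.
\end{lemma}
\begin{proof}
On component $i$, let $X_t=\theta_0+\sqrt{S/\delta_i}\,z_t$.
The $t$th gradient estimate is $h_i(X_t+\theta_{t-1}-\theta_0)$.
By induction, $\theta_t-\theta_0$ is a function of $X_1,\dots,X_t$.
Thus $\theta_0-\theta_S$ is an estimator of $\theta_0$ with error $\theta_S$.
The posterior variance of each entry of $\theta_0$ is $1/(1+\delta_i)$.
\end{proof}

The excess risk of a weighted model is $\sum_ia_i\bigl(e_i-1/(1+\delta_i)\bigr)$, a sum of nonnegative terms.

\begin{lemma}[Realizing weights]
\label{lem:weights}
For every weighted model and $\eps>0$, there is an NQM whose tuned risks and tuned excess risks all equal those of the model up to factors in $[1,1+\eps]$.
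For the methods of Definition~\ref{def:protocols}, one coordinate per component suffices if the initial variances may be chosen.
\end{lemma}
\begin{proof}
Let $N=\max_ih_i/(\eps a_i)$, and let $r$ be the number of entries in a component.
Take $\lceil Na_i/h_i\rceil$ independent copies of component $i$, and multiply the loss and all gradient estimates by $2/(rN)$.
This scaling is absorbed by the learning rate in Definition~\ref{def:protocols}, and it does not affect normalized optimizers.
The coefficient of $e_i$ in the risk is now $(h_i/N)\lceil Na_i/h_i\rceil\in[a_i,(1+\eps)a_i]$.

For the second claim, multiply the initial variance and the noise variance of coordinate $i$ by $2a_i/h_i$, and use linearity.
\end{proof}

\subsection{Risk decomposition}

\begin{lemma}[Risk of linear methods]
\label{lem:linear}
For a method of Definition~\ref{def:protocols},
\[
a_ie_i=a_ip^2+v_iS\sum_{j=0}^{S-1}b_j^2,
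\qquad
p+\sum_{j=0}^{S-1}b_j=1,
\]
where $p$ and the $b_j$ depend only on the hyperparameters and the effective curvature $h_i^{1-q}$.
As a function of that curvature, $p$ is a polynomial of degree at most $S$ with value $1$ at $0$.
Under each protocol, $\tau\le\Rs_\nwt(B)\le S\tau$.
\end{lemma}
\begin{proof}
Unrolling the recursion gives $\theta_S=p\theta_0-\sqrt{S/\delta_i}\sum_jb_jz_{S-j}$, with $p$ a polynomial as stated.
The risk formula follows from independence.
If each scaled noise $\sqrt{S/\delta_i}\,z_t$ is replaced by $-\theta_0$, every gradient estimate vanishes and $\theta_S=\theta_0$.
Hence $p+\sum_jb_j=1$.

For Newton's method, all components share $p$ and the $b_j$.
By Cauchy--Schwarz, the risk is at least $Ap^2+V(1-p)^2\ge\tau$.
Conversely, take $\mu=0$ and $\eta\in[0,1]$ with $p=(1-\eta)^S=V/(A+V)$.
Then all $b_j\ge0$, so the risk is at most $Ap^2+VS(1-p)^2\le S\tau$.
\end{proof}

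For SGD with constant hyperparameters, put $x=\eta h$.
Then $p=p_S(x,\mu)$, where
\[
p_{-1}=p_0=1,\qquad p_{t+1}=(1+\mu-x)p_t-\mu p_{t-1}.
\]
The $b_j$ do not depend on $S$, so $b_t=p_t-p_{t+1}=\mu b_{t-1}+xp_t$, with $b_{-1}=0$.
The next lemma uses the classical Chebyshev form of this recursion.

\begin{lemma}[Heavy-ball estimates]
\label{lem:hb}
Let $y=\sqrt x$, $\psi(y)=2\operatorname{arcosh}\max\{1,y/2\}$, and $s_S=2\sin\frac{\pi}{4S+2}$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $y\ge2$, then $|p_S(x,\mu)|\ge e^{S\psi(y)}$ for all $\mu\in[0,1]$.
\item We have $|p_S(x,1)|\le(2S+1)e^{S\psi(y)}$, and $|p_S(x,1)|\le2$ if $y\le1$.
\item If $0<\gamma<1$ and $y\le(1-\gamma)s_S$, then $p_S(x,\mu)\ge\gamma$ for all $\mu\in[0,1]$.
\item If $\mu=1$ and $x=hs_S^2$ with $h\le1$, then $0\le p_S\le1$ and $0\le b_j\le2.5h/S$ for $j<S$.
For $h=1$, $p_S=0$.
\end{enumerate}
\end{lemma}
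\begin{proof}
Let $\zeta+1/\zeta=x-2$ with $|\zeta|\ge1$, so that $|\zeta|=e^{\psi(y)}$.
For $y<2$, write $y=2\sin(\phi/2)$ with $\phi\in[0,\pi)$.
Induction gives
\begin{equation}
\label{eq:cheb}
(-1)^tp_t(x,1)=\sum_{j=-t}^t\zeta^j,
\qquad
p_t(x,1)=\frac{\cos((t+\frac12)\phi)}{\cos(\phi/2)}\quad\text{for }y<2.
\end{equation}
These formulas prove (b).

In (d), $(S+\frac12)\phi\le\pi/2$, with equality when $h=1$.
Thus $0\le p_t\le1$ for $t\le S$, and $p_S=0$ when $h=1$.
Also $0\le b_j=x\sum_{t\le j}p_t\le Shs_S^2\le\pi^2h/(4S)$.

For (a), let $u_t=(-1)^tp_t$.
Then $u_1/u_0=x-1\ge\zeta$.
If $u_t/u_{t-1}\ge\zeta$, then
\[
u_{t+1}/u_t\ge x-1-\mu(1+1/\zeta)\ge x-2-1/\zeta=\zeta .
\]

For (c), the ratios $\varrho_t=b_t/p_t$ satisfy $\varrho_0=x$ and $\varrho_t=x+\mu\varrho_{t-1}/(1-\varrho_{t-1})$.
At $\mu=1$, they lie in $[0,1)$ for $t<S$ by \eqref{eq:cheb}.
By induction, a smaller $\mu$ gives nonnegative ratios that are no larger.
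Hence $p_S(x,\mu)=\prod_{t<S}(1-\varrho_t)\ge p_S(x,1)$.
Concavity of the sine gives $\phi\le(1-\gamma)\pi/(2S+1)$, so $p_S(x,1)\ge\sin(\gamma\pi/2)\ge\gamma$.
\end{proof}

\section{Gates and Exponential Gaps}
\label{app:main}

\subsection{The gate construction}

\begin{lemma}[Gates]
\label{lem:gates}
Fix $\kappa>1$ and protocol \pr C or \pr M for SGD.
There are $\gamma\in(0,\frac12)$ and $n_0$ with the following property.
Take a finite $\kappa$-separated set of update counts, all at least $n\ge n_0$, and label each count open or closed.
Let $3/\gamma\le U\le\gamma n/2$.
There is a noiseless weighted model, the \emph{core}, with total weight in $[1,2]$ and one more component than there are closed counts, such that:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item at a closed count, every configuration has risk at least $e^{-(2-\gamma)U}$;
\item at an open count, a reference configuration has risk at most $2e^{-2U}$;
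\item on any further component with $h\le1$, the reference configuration has $e_i\le p^2+U^2h^2/\delta_i$, where $p^2\le1$, and $p^2\le e^{-2U}$ if $h=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under \pr C, set $k=1$, $s_S=U/S$, and $\psi(y)=\log\max\{1,y-1\}$.
Under \pr M, set $k=2$ and take $s_S$ and $\psi$ from Lemma~\ref{lem:hb}.
The reference configuration has $\eta=s_S^k$, with $\mu=0$ under \pr C and $\mu=1$ under \pr M.
Write $y=(\eta h)^{1/k}$.
With this notation, the bounds in Lemma~\ref{lem:hb}(a) and (b) also hold under \pr C, because there $p_S=(1-y)^S$.

Claim (iii) follows from $0\le b_j\le Uh/S$ and $(1-U/S)^S\le e^{-U}$ under \pr C.
Under \pr M, it follows from Lemma~\ref{lem:hb}(d) and $U\ge3$.

\textbf{Constants.}
In both cases, $\psi$ vanishes on $[0,2]$, is increasing and strictly concave on $[2,\infty)$, and is $o(y)$ at infinity.
Hence $f(y)=\psi(y)/y$ has a unique maximizer $\lambda>2$.
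By continuity and decay of $f$, there is $\eps>0$ such that
\begin{equation}
\label{eq:peak}
\lambda f(y)\le\psi(\lambda)-4\eps
\qquad\text{whenever }y/\lambda\notin(\kappa^{-1/2},\kappa^{1/2}).
\end{equation}
In particular, $\psi(\lambda)\ge4\eps$.
Choose $0<\gamma<\min\{\eps,\frac12\}$ with $(1-\gamma)\lambda\ge2$ and $\psi((1-\gamma)\lambda)\ge\psi(\lambda)-\eps$.

\textbf{The model.}
The core has a \emph{bulk} component with weight $1$ and curvature $1$.
For each closed count $N$, it has a gate with
\[
h_N=(\lambda/s_N)^k,\qquad a_N=e^{-2N(\psi(\lambda)-\eps)}.
\]
The gate weights sum to at most $\sum_{N\ge n}e^{-6\eps N}\le1$ for large $n_0$.

\textbf{Closed counts.}
Run $N$ updates with $\eta=s^k$ and any allowed momentum.
If $s\ge(1-\gamma)s_N$, gate $N$ has $y\ge(1-\gamma)\lambda$.
By Lemma~\ref{lem:hb}(a), it contributes at least $a_Ne^{2N(\psi(\lambda)-\eps)}=1$.

Suppose instead that $s<(1-\gamma)s_N$.
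Under \pr M, Lemma~\ref{lem:hb}(c) shows that the bulk contributes at least $\gamma^2\ge e^{-3/\gamma}\ge e^{-(2-\gamma)U}$.
Under \pr C, we have $\eta\le\gamma/2$, and the bulk contributes
\[
(1-\eta)^{2N}\ge\exp\Bigl(-\frac{2N\eta}{1-\eta}\Bigr)
\ge\exp\Bigl(-2U\,\frac{1-\gamma}{1-\gamma/2}\Bigr)
\ge e^{-(2-\gamma)U}.
\]
This proves (i).

\textbf{Open counts.}
Run the reference configuration for $S$ updates and consider gate $N$.
Let $\rho=Ss_S/(Ns_N)$.
Under \pr C, $\rho=1$.
Under \pr M, $\rho\to1$ uniformly as $n_0\to\infty$, because $Ss_S\to\pi/2$.

The gate has $y=\lambda\rho N/S$.
By separation, \eqref{eq:peak} applies for large $n_0$, and
\[
S\psi(y)=\rho N\lambda f(y)\le N(\psi(\lambda)-3\eps).
\]
If $y>1$, then $S\le2\lambda N$.
In both cases of Lemma~\ref{lem:hb}(b), we therefore have $|p_S|\le(4\lambda N+2)e^{N(\psi(\lambda)-3\eps)}$.
For large $n_0$, all gates together contribute at most
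\[
\sum_{N\ge n}(4\lambda N+2)^2e^{-4\eps N}\le e^{-\eps n}\le e^{-2U}.
\]
The bulk contributes at most $e^{-2U}$ by (iii).
This proves (ii).
\end{proof}

\subsection{Crossover proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:gates} with $U=\gamma n/2$, declaring $T/B$ open exactly when $B\in\mathcal W$.
Add one flat noisy component with
\[
a=e^{-2U},\qquad h=e^{-U}/U,\qquad v=e^{-(2-\gamma/2)U}.
\]
Then $1\le A\le3$ and $V=v\le1$.

\textbf{Newton.}
Lemma~\ref{lem:linear} gives $\Rs_\nwt\ge\tau\ge V/2$ at every batch size.
For $B\in\mathcal B$, the choice $\eta=U/S$, $\mu=0$ gives $\Rs_\nwt\le3e^{-2U}+U^2V\le(3+U^2)V$.

\textbf{SGD.}
For $B\in\mathcal W$, parts (ii) and (iii) of Lemma~\ref{lem:gates} give
\[
\Rs_\sgd\le2e^{-2U}+a+vU^2h^2\le4e^{-2U}=4Ve^{-\gamma U/2}.
\]
For $B\in\mathcal B\setminus\mathcal W$, part (i) gives $\Rs_\sgd\ge Ve^{\gamma U/2}$.

Each required ratio is thus at least $e^{\gamma^2n/4}/(8+U^2)$, which exceeds $2e^{\gamma^2n/5}$ for large $n$.
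Apply Lemma~\ref{lem:weights} with $\eps=1$, and let $c_\kappa$ be the smaller value of $\gamma^2/5$ over the two protocols.
All weights and curvatures lie between $e^{-O_\kappa(T)}$ and $e^{O_\kappa(T)}$, which gives the first dimension bound.
The second is the number of components.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Normalize the weights so that $A=1$.
With $x_i=\eta h_i$, the risk of SGD with $k$ updates is
\[
\ell_k(\eta)=\sum_ia_i(1-x_i)^{2k}+\sum_iv_i\,kx_i^2\sum_{j<k}(1-x_i)^{2j}.
\]
We call the two sums the bias and the variance.
Put $S=4n$.
By the hypotheses and Lemma~\ref{lem:linear}, there are $\eta,\eta'$ with
\[
\ell_n(\eta)<n\tau/K,\qquad \ell_S(\eta')<4n\tau/K,\qquad\text{while}\quad\inf\ell_{2n}>K\tau .
\]
In particular, $\tau>0$.
Replacing $\eta$ by $0$ if necessary, we may also assume $\ell_n(\eta)\le1$.

\textbf{The factor.}
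Let $E=\ell_n(\eta)+\ell_S(\eta')$ and $\zeta=E^{1/(2S)}$.
We claim that $\inf\ell_{2n}\le3\cdot25^SE$, which gives $K^2\le15n\cdot25^{4n}$.
If $\zeta>1/3$, then $\ell_{2n}(0)=1\le9^SE$.

Assume $\zeta\le1/3$, and let $\bar h=\sum_ia_ih_i$.
Jensen's inequality gives $|1-\eta\bar h|\le\zeta$ and $|1-\eta'\bar h|\le\zeta$.
Thus $\rho=\eta/\eta'$ satisfies $\rho\le2$ and $|1-\rho|\le3\zeta$.
With $x_i'=\eta'h_i$, we obtain
\[
x_i\le2x_i',\qquad |1-x_i|\le2|1-x_i'|+3\zeta .
\]
By Minkowski's inequality, $\sum_ia_i(1-x_i)^{2S}\le(5\zeta)^{2S}=25^SE$.
Since $u^{4n}\le u^{2n}+u^{2S}$ for all real $u$, the bias of $\ell_{2n}(\eta)$ is at most $(1+25^S)E$.

For $w=\max\{1,|1-x|\}$, the sum $\sum_{j<k}(1-x)^{2j}$ lies between $w^{2k-2}$ and $kw^{2k-2}$.
Passing from $x_i'$ to $x_i$ multiplies $w$ by at most $3$.
The variance of $\ell_{2n}(\eta)$ is therefore at most $4S\,9^{S-1}E\le25^SE$.
This proves the claim.

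\textbf{The dimension.}
The sharpest coordinate has weight at least $1/d$.
Since $\ell_n(\eta)\le1$, it satisfies $(1-x_i)^{2n}\le d$, and hence so does every coordinate.
Passing from $\ell_n(\eta)$ to $\ell_{2n}(\eta)$ multiplies each bias term by at most $d$ and each variance term by at most $2(1+d)$.
Thus $K\tau<4d\,n\tau/K$.
\end{proof}

\section{Normalized Optimizers}
\label{app:adaptive}

Let $r=r_1r_2$, and let $\|\cdot\|$ be the Frobenius norm.
On a block with parameter $\delta<\infty$, the gradient estimate is a fixed positive multiple of
\[
Y_t=\sqrt{\delta/S}\,\theta_{t-1}+z_t .
\]
By scale invariance, the displacement $D_t=\theta_t-\theta_0$ is a function of $Y_1,\dots,Y_t$, and this function is the same on every block.
Hence $e(\delta)=\E\|\theta_S\|^2/r$ does not depend on the curvature.

\subsection{A lower bound for all hyperparameters}

\begin{lemma}[Progress forces motion under noise]
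\label{lem:tradeoff}
There is $b_\star\in(0,1)$, depending only on $r$, such that every finite $\delta>0$ admits a $\Lambda>0$ with the following property.
For all $T$ and $\eta_{\max}\ge1$, and all sufficiently small $\delta_0>0$, every normalized optimizer with $S\le T$ updates satisfies
\[
e(\delta)+\Lambda\bigl(e(\delta_0)-1\bigr)\ge b_\star .
\]
\end{lemma}

\begin{proof}
Let $P_\delta$ be the law of $(\theta_0,Y_1,\dots,Y_S)$.
Let $Q$ be the law under which all these matrices are independent and standard normal.
The likelihood ratio is
\[
\mathcal L_\delta=\exp\sum_{t=1}^S\Bigl(\langle d_t,Y_t\rangle-\tfrac12\|d_t\|^2\Bigr),
\qquad d_t=\sqrt{\delta/S}\,\theta_{t-1}.
\]
With $R_0=r\eta_{\max}^2T^2$, define
\[
\sigma=\E_Q\min\{\|D_S\|^2,R_0\},
\qquad
Z=\|D_S\|^2+\frac1S\sum_{t<S}\|D_t\|^2 .
\]

\textbf{Under pure noise, the endpoint controls the path.}
We claim that
\begin{equation}
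\label{eq:path}
\E_Q\min\{Z,1\}\le48\sigma .
\end{equation}
For the polar type, rescale the arguments of $\Psi_s$ and $\Psi_t$ to standard normal matrices.
Their entrywise correlation $\rho$ is nonnegative.
They thus have the joint law of $X=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi'$ and $\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi''$, for independent standard normal $\xi,\xi',\xi''$.
Hence
\[
\E_Q\langle\Psi_s,\Psi_t\rangle=\E\bigl\|\E[\Orth(X)\mid\xi]\bigr\|^2\ge0,
\]
so $\E_Q\|D_t\|^2$ is nondecreasing in $t$.
Since $\|D_S\|^2\le R_0$, we get $\E_QZ\le2\sigma$.

For the Adam type, condition on $|Y_1|,\dots,|Y_S|$.
Then $D_t=-\sum_jw_{jt}\operatorname{sign}(Y_j)$, where the signs are independent and uniform, and the coefficients are fixed with $0\le w_{jt}\le w_{jS}$.
Put $W=\sum_jw_{jS}^2$.
Conditionally, $\E Z\le2W$, $\E D_S^2=W$, and $\E D_S^4\le3W^2$.
By the Paley--Zygmund inequality, $D_S^2\ge W/2$ with conditional probability at least $1/12$.
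So, conditionally,
\[
\E\min\{Z,1\}\le\min\{2W,1\}\le4\min\{W/2,1\}\le48\,\E\min\{D_S^2,1\}.
\]
Averaging proves \eqref{eq:path}.

\textbf{Large $\sigma$ is costly on a very noisy block.}
For both types, almost surely,
\[
\|\theta_t\|\le F:=\|\theta_0\|+\eta_{\max}S\sqrt r\,\frac{\max_j\|Y_j\|}{\min_j\|Y_j\|}<\infty .
\]
Using $1-u\le-\log u$, the total variation distance satisfies
\[
\mathrm{TV}(P_{\delta_0},Q)=\E_Q(1-\mathcal L_{\delta_0})_+
\le\E_Q\min\Bigl\{1,\ \sqrt{\delta_0}\,F\sum_t\|Y_t\|+\delta_0F^2\Bigr\}.
\]
The right side does not depend on the optimizer, and it tends to $0$ with $\delta_0$ by dominated convergence.

For a fixed matrix $D$, the quantity $\E\min\{\|\theta_0+D\|^2,R\}$ is a nondecreasing function of $\|D\|$.
As $R\to\infty$, it tends to $r+\|D\|^2$ uniformly on $\|D\|^2\le R_0$.
Given $\eps>0$, we may thus fix $R$ so that it is at least $r+\min\{\|D\|^2,R_0\}-\eps$ for all $D$.
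Under $Q$, the matrices $D_S$ and $\theta_0$ are independent, so
\[
r\,e(\delta_0)\ge r+\sigma-\eps-R\cdot\mathrm{TV}(P_{\delta_0},Q).
\]
Consequently, uniformly over optimizers and $S\le T$,
\begin{equation}
\label{eq:idle}
e(\delta_0)-1\ge\sigma/r-o(1)\qquad\text{as }\delta_0\to0 .
\end{equation}

\textbf{Small $\sigma$ prevents progress.}
Condition on $\theta_0$ with $1\le\|\theta_0\|\le2$, an event of probability $\pi_r>0$.
Define $\widetilde P$ and $\widetilde{\mathcal L}$ as above, using the stopped drift
\[
\widetilde d_t=d_t\,\mathbf 1\Bigl\{\sum_{j<t}\|D_j\|^2\le S\Bigr\}.
\]
Since $\|\theta_{t-1}\|^2\le8+2\|D_{t-1}\|^2$, we have $\sum_t\|\widetilde d_t\|^2\le10\delta$.
Now $\widetilde{\mathcal L}^2$ is the likelihood ratio for the drift $2\widetilde d_t$, multiplied by $\exp\sum_t\|\widetilde d_t\|^2$.
Hence $\E_Q\widetilde{\mathcal L}^2\le e^{10\delta}$.

On $\{Z\le1/4\}$ the drift is never stopped, so $\widetilde{\mathcal L}=\mathcal L_\delta$ there.
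Cauchy--Schwarz, Markov's inequality, and \eqref{eq:path} give
\[
P_\delta(Z>\tfrac14\mid\theta_0)=\widetilde P(Z>\tfrac14\mid\theta_0)
\le e^{5\delta}\,Q(Z>\tfrac14)^{1/2}\le e^{5\delta}\sqrt{192\sigma}.
\]
If $\sigma\le\sigma_0:=e^{-10\delta}/768$, this is at most $1/2$.
In that case $\|\theta_S\|\ge1/2$ with probability at least $\pi_r/2$, and so $e(\delta)\ge\pi_r/(8r)=:2b_\star$.

Set $\Lambda=2b_\star r/\sigma_0$.
Then $e(\delta)+\Lambda\sigma/r\ge2b_\star$ for every value of $\sigma$, and \eqref{eq:idle} completes the proof.
\end{proof}

\subsection{An upper bound and the crossover proof}

\begin{lemma}[Updates without momentum]
\label{lem:sign}
The rule $\Psi_t=\Orth(G_t)$ with $\eta=S^{-3/4}$ has $e(\delta)\le1+S^{-1/2}$ for every finite $\delta$.
On a noiseless block, it has $e(\infty)\to0$ as $S\to\infty$.
\end{lemma}
\begin{proof}
The map $\Orth$ is a subgradient of the nuclear norm, so $\langle\theta,\Orth(s\theta+z)-\Orth(z)\rangle\ge0$ for $s>0$.
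Also $\E\Orth(z)=0$ by symmetry.
Hence $\E\|\theta_t\|^2\le\E\|\theta_{t-1}\|^2+\eta^2r$, which gives the first claim.

Without noise, the iterates stay diagonal in the singular bases of $\theta_0$, and each diagonal entry follows $u\mapsto u-\eta\operatorname{sign}(u)$.
Therefore $e(\infty)\le\eta^2+\E(\|\theta_0\|-\eta S)_+^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
\textbf{The model.}
Take $\gamma$ from Lemma~\ref{lem:gates} and $b_\star$ from Lemma~\ref{lem:tradeoff}, and put $\eps=b_\star/(8K)$.
Choose $U\ge3/\gamma$ with $6Ke^{-\gamma U}+e^{-2U}\le\eps$.
Set $\Omega=3Ke^{(2-\gamma)U}$ and $\delta=U^2/\eps$, and take the corresponding $\Lambda$.
Choose $n_1\ge\max\{n_0,2U/\gamma\}$ so that the rule of Lemma~\ref{lem:sign} satisfies
\[
2\Omega\,e(\infty)+(1+\Lambda)S^{-1/2}\le\tfrac12\qquad\text{for all }S\ge n_1 .
\]
None of these choices depends on $T$ or $\eta_{\max}$.

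Now choose $\delta_0\le\eps/(2\Lambda)$ small enough for Lemma~\ref{lem:tradeoff}, and then $h_0\le1$ with $\Lambda U^2h_0^2/\delta_0\le\eps/2$.
Take the core whose open counts are $T/B$ for $B\in\mathcal W$, with all other counts closed, and multiply its weights by $\Omega$.
Add the components $(1,1,\delta)$ and $(\Lambda,h_0,\delta_0)$.

\textbf{Normalized families.}
By Lemma~\ref{lem:tradeoff}, the excess risk is at least $b_\star-1/(1+\delta)\ge b_\star/2$.
By Lemma~\ref{lem:sign}, the tuned excess risk is at most $1+\frac12+\Lambda\delta_0\le2$.
Both bounds hold at every $B\in\mathcal B$.

\textbf{SGD.}
For $B\in\mathcal W$, Lemma~\ref{lem:gates} bounds the excess risk by
\[
2\Omega e^{-2U}+\Bigl(e^{-2U}+\frac{U^2}{\delta}\Bigr)+\Lambda\Bigl(\delta_0+\frac{U^2h_0^2}{\delta_0}\Bigr)
\le3\eps<\frac{b_\star}{2K}.
\]
For $B\in\mathcal B\setminus\mathcal W$, the core alone contributes at least $\Omega e^{-(2-\gamma)U}=3K>2K$.
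Lemma~\ref{lem:weights} turns the model into an NQM.

\textbf{Ratios of risks.}
Suppose the last component starts at $0$, with the same noise variance.
The proofs of \eqref{eq:idle} and Lemma~\ref{lem:sign} then give $\sigma/r-o(1)\le e(\delta_0)\le S^{-1/2}$, the upper bound being for the rule of that lemma.
The reference configuration of SGD has $e_i\le U^2h_0^2/\delta_0$ on this component.
All four bounds above therefore hold for the risks.
\end{proof}

\section{Dependence on the Tuning Protocol}
\label{app:protocols}

\subsection{Every gap curve}

With $\eta=1/S$ and $\mu=0$, a component of effective curvature $h<1$ contributes $a+a\,\Phi_S(h)+v\,\Gamma_S(h)$ to the risk, where
\[
\Phi_S(h)=(1-h/S)^{2S}-1,
\qquad
\Gamma_S(h)=\frac{h^2}{S}\sum_{j<S}(1-h/S)^{2j}=\frac{-h\,\Phi_S(h)}{2-h/S}.
\]
Only nonnegative $a$ and $v$ are available, so linear independence of these functions would not be enough.

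\begin{lemma}[Bias and variance generate every curve]
\label{lem:cone}
Let $\mathcal S$ be a finite set of positive integers.
Every vector in $\mathbb R^{\mathcal S}$ is a finite nonnegative combination of the vectors $(\Phi_S(h))_S$ and $(\Gamma_S(h))_S$ with $h\in(0,1)$.
\end{lemma}
\begin{proof}
Otherwise, the convex cone they generate lies in a closed half-space.
Some $y\ne0$ then has nonnegative inner product with all of them.
Let $k\ge0$ be the least integer with $M_k:=\sum_Sy_SS^{-k}\ne0$.
It exists because Vandermonde matrices are invertible.

Put $z=h/S$ and $\ell(z)=-\log(1-z)/z=\sum_{j\ge0}z^j/(j+1)$.
Then
\[
\Phi_S(h)=e^{-2h\ell(z)}-1=-2h\,\ell(z)+h^2F_1(h,z),
\qquad
\Gamma_S(h)=\frac{2h^2\ell(z)}{2-z}+h^3F_2(h,z),
\]
with $F_1,F_2$ analytic near $(0,0)$.
For any such $F$, the choice of $k$ gives $\sum_Sy_SF(h,h/S)=O(h^k)$.
Hence, as $h\downarrow0$,
\[
\sum_Sy_S\Phi_S(h)=-\frac{2M_k}{k+1}h^{k+1}+O(h^{k+2}),
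\qquad
\sum_Sy_S\Gamma_S(h)=C_kM_kh^{k+2}+O(h^{k+3}),
\]
where $C_k>0$ is the coefficient of $z^k$ in $2\ell(z)/(2-z)$.
The two sums have opposite signs for small $h$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaps}]
\textbf{The model.}
We label each component by its effective curvature $h$ under $H^{-q}$.
Its actual curvature is $h^{1/(1-q)}$.
By Lemma~\ref{lem:cone}, there are finitely many \emph{shaping} components with $h_i\in(0,1)$ such that
\[
\Delta'(B):=\sum_i\bigl[a_i\Phi_{T/B}(h_i)+v_i\Gamma_{T/B}(h_i)\bigr]
\]
is within $\eps/2$ of $\Delta(B)$ for every $B\mid T$.
The tolerance lets us make every $a_i$ positive.
Let $A_0$ be their total weight.
For $\xi\downarrow0$, put $\Lambda=\xi^{-1/2}$ and add a \emph{pinning} component with
\[
h=\xi,\qquad a=\Lambda/\xi,\qquad v=\Lambda/\xi^2 .
\]

Under $H^{-q'}$, the effective curvatures are $h^\vartheta$, where $\vartheta=(1-q')/(1-q)<1$.
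After a change of units for the learning rate, they are $\xi^{1-\vartheta}h^\vartheta$.
Both optimizers now see curvature $\xi$ on the pinning component.
For the second optimizer, all shaping curvatures tend to $0$.

\textbf{The hyperparameters are pinned.}
Fix $S$, an optimizer, and a protocol.
On the pinning component, write $b_j=\xi\widetilde b_j$.
By Lemma~\ref{lem:linear}, its contribution is exactly
\[
a-\Lambda+\Lambda S\sum_j\Bigl(\widetilde b_j-\frac1S\Bigr)^2+\Lambda\xi\Bigl(\sum_j\widetilde b_j\Bigr)^2 .
\]
The configuration $\eta=1/S$, $\mu=0$ has $\widetilde b_j=(1-\xi/S)^j/S$.
Its pinning contribution is $a-\Lambda+o(1)$, and its shaping contribution is bounded.
Any configuration with no larger risk therefore has $\widetilde b_j=1/S+O(\Lambda^{-1/2})$ for all $j$.

Under \pr C or \pr L, we have $\widetilde b_j=\eta_{S-j}\prod_{t>S-j}(1-\xi\eta_t)$.
Induction on $j$ gives $\eta_t\to1/S$ for all $t$.
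Under \pr M, we have $\widetilde b_0=\eta$ and, if $S\ge2$, $\widetilde b_1=\eta(1+\mu-\xi\eta)$.
Thus $\eta\to1/S$ and $\mu\to0$, except that $\mu$ has no effect when $S=1$.
These limits are uniform over the configurations in question.

\textbf{The tuned risks.}
The shaping contributions are polynomials in the hyperparameters and the effective curvatures.
They converge to $A_0+\Delta'(B)$ for the first optimizer and to $A_0$ for the second.
The pinning contribution is never below $a-\Lambda$, so
\[
\Rs_q(B)=a-\Lambda+A_0+\Delta'(B)+o(1),
\qquad
\Rs_{q'}(B)=a-\Lambda+A_0+o(1).
\]
There are finitely many batch sizes and protocols.
Fix $\xi$ small enough for all of them, and apply Lemma~\ref{lem:weights} with a sufficiently small relative error.
\end{proof}

\subsection{Threshold patterns}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
\textbf{Part (a).}
Let $(\eta_s',\mu_s')$ be a schedule at batch size $kB$.
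At batch size $B$, split the updates into groups of $k$.
In group $s$, use momentum $\mu_s'$ on the first update and $1$ on the others.
Use learning rate $\eta_s'/k$ on the last update and $0$ on the others.

Couple the runs by averaging the noise within each group.
At the end of each group, the iterates agree and the buffer is $k$ times the large-batch buffer.
Hence $\Rs(B)\le\Rs(kB)$ for both optimizers.
Lemma~\ref{lem:linear} gives $\Rs_\nwt(T)=\tau$ and $\Rs_\nwt\ge\tau$, so Newton's tuned risk equals $\tau$ at every batch size.
The claim follows.

\textbf{Part (b).}
Take $n+1$ noiseless coordinates with $h_i=1+i\xi$ for $i=0,\dots,n$.
Add one coordinate with $h=\xi^{2n+2}$ and $v=\xi^{2n+1}$, and let $\xi\downarrow0$ with $T$ fixed.
By Lemma~\ref{lem:linear}, $\Rs_\nwt=\Theta(\xi^{2n+1})$ under every protocol.

If $S>n$, SGD with $\eta=1$ and $\mu=0$ has risk $O(\xi^{2n+2})$.
If $S\le n$, every schedule gives a polynomial $p$ of degree at most $n$ with $p(0)=1$.
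For $n\xi\le1$, Lagrange interpolation gives
\[
1\le\sum_{i=0}^n|p(h_i)|\prod_{j\ne i}\frac{h_j}{|h_j-h_i|}
\le(n+1)(2/\xi)^n\max_i|p(h_i)| .
\]
The risk is then at least a constant times $\xi^{2n}$.
Both required ratios tend to infinity as $\xi\downarrow0$.

\textbf{Part (c).}
Rescale so that the curvatures and the weights are both $(1,h)$ with $h\le1$.
Let $m=\min\{A,V\}$.
For Newton's method, Lemma~\ref{lem:hb}(d) gives risk at most $6.25V$, and $\eta=0$ gives risk $A$.
Hence $m/2\le\tau\le\Rs_\nwt\le6.25m$ at every batch size.

If $v_2\le h$, Lemma~\ref{lem:floor} and $A\le2$ give
\[
\Rs_\sgd(1)\ge\tfrac12\bigl(\min\{1,v_1\}+v_2\bigr)\ge m/4\ge\Rs_\nwt(1)/25 .
\]
If $v_2>h$, one SGD update with $\eta=1$ has risk $v_1+h(1-h)^2+h^2v_2\le2V$.
Together with the choice $\eta=0$, this gives $\Rs_\sgd(T)\le2m\le4\,\Rs_\nwt(T)$.
\end{proof}

\end{document}
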